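\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\dH}{d_{\rm H}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Classical storage of almost commuting quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a family of quantum states can be kept in a classical memory. Yang, Bai, Chiribella, and Hayashi showed that a gap between the squared Hellinger and Bures distances of two states obstructs such storage. We prove a converse, with constants independent of the dimension and of the number of states. If the gaps between each state of a finite family and all the others sum to at most $\Gamma$, then a classical memory achieves error at most $100\,\Gamma^{1/4}$. For $M\ge3$ states with pairwise gaps at most $\gamma\le1$, the worst-case error is of order $\min\{1,(M\gamma)^{1/4}\}$; for two states it is of order $\gamma^{1/2}$. In finite dimension and for small $\Gamma$, the family also lies within average squared Hellinger distance $O(\sqrt\Gamma\log(1/\Gamma))$ of a commuting family, and a topological obstruction makes the logarithm necessary. The same argument gives the optimal bound, uniform in the number of matrices, for approximating almost commuting Hermitian matrices by commuting ones in the normalized Hilbert--Schmidt norm. Finally, we consider $f$-parameter families with no product structure that obey a Lipschitz condition and a fidelity decay condition at scale $n^{-1/2}$. They can be stored classically if and only if their gaps vanish uniformly, and the optimal memory at fixed error is then $(f/2)\log n+O(1)$ bits.
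\end{abstract}

\section{Introduction}
A quantum state must often be entrusted to a device that holds only classical data. The state is unknown, but is promised to lie in a known family. A sender measures the system, the outcome is recorded, and a receiver prepares a new system from the record. The best accuracy of this procedure is the benchmark that quantum memories and teleportation experiments have to beat \cite{hammerer,guta}, and it serves as a measure of how quantum the family is \cite{fuchs-sasaki}.

The basic question is for which families the procedure works. When no error is tolerated, it works exactly when the states commute \cite{broadcast,koashi}. For large systems this answer is too fragile to be useful. One needs a numerical measure of noncommutativity that controls the error, with constants that survive when both the system and the family grow.

Two neighboring problems should be distinguished from ours. The first is to minimize the size of a memory that may be quantum. It is well understood for many copies of a generic state \cite{YBCH,hayden}, while general families can be incompressible even when they have two members \cite{wolff,song}. The second is to approximate the family by an exactly commuting one. This is sufficient for classical storage, but it is more demanding, because the states prepared by the receiver need not commute.

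The necessity of a quantum memory was studied by Yang, Bai, Chiribella, and Hayashi in their work on quantum population coding \cite{YBCH}. The quantum Hellinger distance is never smaller than the Bures distance, and the two agree only on commuting pairs. They showed that accurate classical storage forces the two distances to be close, and concluded that generic noncommuting families $\{\rho_\theta^{\otimes n}\}$ cannot be stored classically. This leaves open whether the gap between the distances is the only obstruction. General sufficient conditions of two kinds are known. Recoverability theorems apply once one has found a measurement that nearly preserves a mutual information or a suitable Fisher information \cite{seshadreesan,gao-li}. The bound of Barnum and Knill \cite{barnum-knill} involves only pairs of states, but requires their fidelities to have a small sum, and so does not cover overlapping commuting states. Sums of pairwise commutator norms have also been proposed as measures of quantumness \cite{li-luo}.

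In this paper we prove a sharp converse to the obstruction of \cite{YBCH}. A finite family can be stored classically whenever each state has a small total Hellinger--Bures gap with the others. The bound has the form of the Barnum--Knill bound, with the fidelity replaced by a quantity that vanishes on every commuting pair. The protocol treats the density matrices themselves as observables and measures all of them coarsely, large eigenvalues first. As an application, we determine when a classical memory suffices for regular families that need not consist of identical copies, a direction proposed in \cite{YBCH}.

We also determine the optimal rate for the second neighboring problem. Its matrix version has a long history. In the operator norm, the optimal exponent for two Hermitian matrices is $1/2$ \cite{kachkovskiy}, and $M$ projections can be made to commute at a cost linear in $M$ \cite{chao}. In the normalized Hilbert--Schmidt norm, the general bounds known to us are those of Glebsky \cite{glebsky} and of Filonov and Kachkovskiy \cite{filonov}. They give distance $O(\delta^{1/4})$ for two contractions with commutator $\delta$, and exponents that deteriorate as matrices are added. We obtain $O(\sqrt{\delta\log(1/\delta)})$ in mean square for any number of matrices, where $\delta^2$ is the total squared commutator per matrix. A notable feature is that the logarithm, absent from the storage problem, cannot be removed for four matrices. This is a version for arbitrary orthonormal bases of the finite Balian--Low theorem, which Nitzan and Olsen proved for Gabor bases \cite{nitzan}.

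The remaining sections are arranged as follows. Section \ref{sec-main} states the results. Section \ref{sec-two} treats two states, and Section \ref{sec-many} gives the protocol for any finite family. Commuting approximations are constructed in Section \ref{sec-commuting}. Section \ref{sec-memory} computes the memory cost for parametric families. The optimality of the error bounds is proved in Section \ref{sec-opt}, and Section \ref{sec-conclusion} concludes.

\section{Main results}\label{sec-main}
Throughout, $\|\cdot\|_p$ is the unnormalized Schatten norm. For two states, write $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$. The Bures and Hellinger distances are given by
\[
\dB(\rho,\sigma)^2=2-2F(\rho,\sigma),\qquad \dH(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|_2 .
\]
We define the \emph{gap} of the pair as
\begin{equation}
\Delta(\rho,\sigma):=\dH(\rho,\sigma)^2-\dB(\rho,\sigma)^2=2F(\rho,\sigma)-2\Tr\rho^{1/2}\sigma^{1/2}\ \ge 0 .
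\end{equation}
It is continuous in the trace norm. For a finite family $\set S=\{\rho_1,\dots,\rho_M\}$, with repetitions allowed, set
\[
\gamma(\set S):=\max_{x,y}\Delta(\rho_x,\rho_y),\qquad \Gamma(\set S):=\max_x\sum_y\Delta(\rho_x,\rho_y)\le M\gamma(\set S).
\]

A \emph{classical protocol} consists of an encoder, which is a POVM $\{G_k\}$ with countably many outcomes, and a decoder, which prepares a state $\omega_k$ on reading $k$. Their composition is the channel $\Lambda(\rho)=\sum_k\Tr(G_k\rho)\,\omega_k$. The classical storage error of a family is
\begin{equation}
\epsilon(\set S):=\inf_\Lambda\,\sup_{\rho\in\set S}\frac12\|\Lambda(\rho)-\rho\|_1 .
\end{equation}
Lemma 4 of \cite{YBCH} states that two states stored classically with error $\epsilon$ satisfy $\dH-\dB\le2\sqrt{2\epsilon}$. Since $\dH+\dB\le2\sqrt2$, it follows that
\begin{equation}\label{necessary}
\epsilon(\set S)\ge\gamma(\set S)^2/64 .
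\end{equation}
Our main result is the converse.

\begin{theorem}\label{thm-main}
Every finite family $\set S$ of states on a separable Hilbert space satisfies
\begin{equation}\label{main-bound}
\epsilon(\set S)\le100\,\Gamma(\set S)^{1/4}.
\end{equation}
A family of two states satisfies $\epsilon(\set S)\le\gamma(\set S)^{1/2}$.

Both bounds are optimal up to the constant. For every $M\ge3$ and $\gamma>0$, there is a finite-dimensional family of $M$ states with $\gamma(\set S)\le\gamma$ and $\epsilon(\set S)\ge\frac1{10}\min\{1,(M\gamma)^{1/4}\}$. For every sufficiently small $\gamma>0$, there is a pair of qubit states with $\gamma(\set S)\le\gamma$ and $\epsilon(\set S)\ge\frac14\gamma^{1/2}$.
\end{theorem}

Inequality (\ref{main-bound}) is a kind of union bound: the obstructions contributed by different partners of a state merely add up. The next result shows what it costs to insist on exact commutativity.

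\begin{theorem}\label{thm-commuting}
There are absolute constants $C,c>0$ with the following properties. Let $\set S=\{\rho_x\}$ be a finite family on $\mathbb C^d$ with $\Gamma(\set S)\le\Gamma$, where $\Gamma>0$, and let $(p_x)$ be a probability distribution. Then there are commuting states $\sigma_x$ on $\mathbb C^d$ such that
\begin{equation}\label{commuting-bound}
\sum_xp_x\,\dH(\rho_x,\sigma_x)^2\le C\sqrt\Gamma\,\ln(e+1/\Gamma).
\end{equation}
For every $d\ge4$, there are four states on $\mathbb C^d$ with $\Gamma(\set S)\le2/d^2$ for which the left hand side, with $p$ uniform, is at least $c(\ln d)/d$ for all commuting states $\sigma_x$.
\end{theorem}

The same proof gives the corresponding statement for matrices.

\begin{corollary}\label{cor-matrices}
Let $H_1,\dots,H_M$ be Hermitian $d\times d$ matrices such that $\frac1d\|H_i\|_2^2\le1$ and $\frac1{Md}\sum_{i,j}\|[H_i,H_j]\|_2^2\le\delta^2$, where $\delta>0$. Then there are commuting Hermitian matrices $K_i$ with
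\[
\frac1{Md}\sum_i\|H_i-K_i\|_2^2\le230\,\delta\ln(e+1/\delta).
\]
As $\delta\to0$, the order of the bound cannot be improved, already for $M=4$.
\end{corollary}

Our last result concerns population coding. The states may be correlated, may describe indistinguishable particles, and may live in spaces of any dimension. The size of a memory, classical or quantum, is the binary logarithm of its dimension.

\begin{theorem}\label{thm-memory}
Let $\Theta\subset\mathbb R^f$ be bounded with nonempty interior, and let $\set S_n=\{\rho_{n,\theta}\}_{\theta\in\Theta}$ be families of states on separable Hilbert spaces. Suppose that, for all $n,\theta,\theta'$,
\begin{equation}\label{regular}
\dB(\rho_{n,\theta},\rho_{n,\theta'})\le R_n|\theta-\theta'|,\qquad F(\rho_{n,\theta},\rho_{n,\theta'})\le\varphi(R_n|\theta-\theta'|),
\end{equation}
where $R_n\to\infty$ and $\varphi:[0,\infty)\to[0,1]$ is nonincreasing with $\int_0^\infty t^{f-1}\varphi(t)\,dt<\infty$. Then $\epsilon(\set S_n)\to0$ if and only if
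\[
\gamma_n:=\sup_{\theta,\theta'}\Delta(\rho_{n,\theta},\rho_{n,\theta'})\to0 .
\]
In that case, for every fixed error in $(0,1)$ and all large $n$, a classical memory of $f\log R_n+O(1)$ bits suffices, and every memory, even a quantum one, needs size $f\log R_n-O(1)$.
\end{theorem}

For the usual scaling $R_n\propto\sqrt n$, the cost is $\frac12\log n$ bits per parameter, as in \cite{YBCH}.

\section{Storage of two states}\label{sec-two}
We begin with two observations that are also used later. First, it suffices to prove the upper bounds of Theorem \ref{thm-main} in finite dimension. Indeed, the encoder may start with the channel $\rho\mapsto P\rho P+\Tr[(I-P)\rho]\,|0\rangle\langle0|$, where $P$ is a finite rank projection whose range contains $|0\rangle$. For large $P$, this changes the finitely many states and their gaps by arbitrarily little.

Second, let $A$ and $B$ be matrices of the same shape with $\|A\|_2=\|B\|_2=1$. The Fuchs--van de Graaf inequality and Uhlmann's theorem give
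\begin{equation}\label{purification}
\frac12\|A^\dag A-B^\dag B\|_1\le\dB(A^\dag A,B^\dag B)\le\|A-B\|_2 .
\end{equation}

Now let $\rho$ and $\sigma$ be two states. By the theorem of Fuchs and Caves \cite{fuchs-caves}, there is an orthonormal basis $\{|k\rangle\}$ whose outcome probabilities $p_k=\langle k|\rho|k\rangle$ and $q_k=\langle k|\sigma|k\rangle$ satisfy $\sum_k\sqrt{p_kq_k}=F(\rho,\sigma)$. Choose unit vectors $\alpha_k,\beta_k$ with
\[
\rho^{1/2}|k\rangle=\sqrt{p_k}\,|\alpha_k\rangle,\qquad\sigma^{1/2}|k\rangle=\sqrt{q_k}\,|\beta_k\rangle .
\]
The protocol is the following.
\begin{itemize}
\item \emph{Encoder.} Measure in the basis $\{|k\rangle\}$ and record $k$.
\item \emph{Decoder.} Prepare $\chi_k$, where $\chi_k=\alpha_k$ if $p_k\ge q_k$ and $\chi_k=\beta_k$ otherwise.
\end{itemize}
Since $\sum_k\sqrt{p_kq_k}\langle\alpha_k|\beta_k\rangle=\Tr\rho^{1/2}\sigma^{1/2}$, the gap has the exact expression
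\[
\Delta(\rho,\sigma)=\sum_k\sqrt{p_kq_k}\,\|\alpha_k-\beta_k\|^2 .
\]
Apply (\ref{purification}) to $A=\sum_k\sqrt{p_k}|k\rangle\langle\alpha_k|$ and $B=\sum_k\sqrt{p_k}|k\rangle\langle\chi_k|$, for which $A^\dag A=\rho$ and $B^\dag B=\Lambda(\rho)$, and do the same for $\sigma$. This yields
\begin{equation}
\dB(\rho,\Lambda(\rho))^2+\dB(\sigma,\Lambda(\sigma))^2\le\sum_k\min\{p_k,q_k\}\,\|\alpha_k-\beta_k\|^2\le\Delta(\rho,\sigma),
\end{equation}
which proves the upper bound for two states.

\section{Storage of an arbitrary finite family}\label{sec-many}
With more than two states, the Fuchs--Caves bases of different pairs need not agree. Instead, we jointly measure the observables $\xi_x:=\rho_x^{1/2}$. For a POVM $\{G_k\}$, a Hermitian matrix $X$, and a real function $u$ of the outcome, define the \emph{measurement error}
\begin{equation}\label{meas-error}
E(X,u):=\sum_k\Tr\big[G_k(X-u(k))^2\big]=\sum_{a,k}\langle a|G_k|a\rangle\,(x_a-u(k))^2 ,
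\end{equation}
where $X=\sum_ax_a|a\rangle\langle a|$. It is the mean squared error of $u$, summed over an eigenbasis of $X$.

\subsection{Techniques used in the protocol}
The first tool relates the gap to commutators.

\begin{lemma}\label{lem-gap}
Finite-dimensional states satisfy
\begin{equation}\label{gap-lower}
\|[\rho^{1/4},\sigma^{1/4}]\|_2^2\le2\Delta(\rho,\sigma).
\end{equation}
If the Hermitian part of $\rho^{1/2}\sigma^{1/2}$ is at least $sI$ with $s>0$, then also
\begin{equation}\label{gap-upper}
\Delta(\rho,\sigma)\le\|[\rho^{1/2},\sigma^{1/2}]\|_2^2/(4s).
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app-gap}. The second tool is a joint measurement in which each observable is disturbed only by those that precede it. Its analysis adapts Gao's quantum union bound \cite{gao-union} to dephasing maps acting on the space of matrices.

\begin{lemma}\label{lem-joint}
Given Hermitian matrices $X_1,\dots,X_m$ and steps $h_1,\dots,h_m>0$, there are a finite POVM and functions $u_i$ such that, for every $i$,
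\[
E(X_i,u_i)\le2h_i^2\rank X_i+\pi^2\sum_{j<i}h_j^{-2}\,\|[X_i,X_j]\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $g(t)=\cos(\pi t/2)$ for $|t|\le1$, and $g(t)=0$ otherwise. The vector $(g(t-l))_{l\in\mathbb Z}$ has unit length and nonnegative entries, and it moves with speed $\pi/2$ as $t$ varies. Hence $\kappa(t,t'):=\sum_lg(t-l)g(t'-l)$ satisfies
\[
0\le\kappa(t,t')\le1,\qquad1-\kappa(t,t')\le\frac{\pi^2}8(t-t')^2 .
\]
For $j=1,\dots,m$ in turn, perform the measurement with Kraus operators $g(X_j/h_j-l)$, $l\in\mathbb Z$. Record the outcome $l_j$ and set $u_j=h_jl_j$.

Let $\Phi_j$ be the $j$-th measurement with its outcome ignored. In an eigenbasis of $X_j$, it multiplies each matrix entry by the value of $\kappa$ at the two corresponding eigenvalues of $X_j/h_j$. On the real Hilbert space of Hermitian matrices, $\Phi_j$ is therefore self-adjoint, with
\begin{equation}\label{dephasing}
0\le\Phi_j\le1,\qquad\langle Y,(1-\Phi_j)Y\rangle\le\frac{\pi^2}{8h_j^2}\|[X_j,Y]\|_2^2 .
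\end{equation}
Fix $i$, write $X=X_i$, and put $Y_0=X$ and $Y_j=\Phi_jY_{j-1}$. Define
\[
L=\langle X,X-Y_{i-1}\rangle\ge0,\qquad S=\sum_{j<i}\langle X,(1-\Phi_j)X\rangle .
\]
From $1-\Phi_j\le1-\Phi_j^2$ we get
\[
\sum_{j<i}\langle Y_{j-1},(1-\Phi_j)Y_{j-1}\rangle\le\|X\|_2^2-\|Y_{i-1}\|_2^2=2L-\|X-Y_{i-1}\|_2^2\le2L .
\]
The Cauchy--Schwarz inequality now gives $L=\sum_{j<i}\langle X,(1-\Phi_j)Y_{j-1}\rangle\le\sqrt{2SL}$, that is, $L\le2S$.

In an eigenbasis of $X$, let $T_{ab}=\langle b|\Phi_{i-1}\cdots\Phi_1(|a\rangle\langle a|)|b\rangle$. This matrix is doubly stochastic, so $\sum_{a,b}T_{ab}(x_a-x_b)^2=2L$. On input $|a\rangle$, the outcome $l_i=l$ has probability $\sum_bT_{ab}\,g(x_b/h_i-l)^2$. A term of this sum is nonzero only if $|x_b-h_il|<h_i$, which forces $l=0$ when $x_b=0$. Using $(x_a-h_il)^2\le2(x_a-x_b)^2+2(x_b-h_il)^2$, we obtain
\[
E(X,u_i)\le4L+2h_i^2\rank X\le8S+2h_i^2\rank X .
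\]
The claim follows from (\ref{dephasing}).
\end{proof}

The eigenvalues of a density matrix can span many orders of magnitude, and each must be measured to a small \emph{relative} error. The third tool, in the spirit of Connes' decomposition into spectral projections \cite{connes}, cuts an observable into dyadic slices. For $j\ge1$, let
\[
s_j=2^{-j},\qquad f_j(\lambda)=\text{length of }[0,\lambda]\cap[s_j,2s_j].
\]

\begin{lemma}\label{lem-slices}
For $0\le\mu\le\lambda\le1$,
\begin{equation}\label{slice-upper}
\sum_{j\ge1}s_j^{-1}(f_j(\lambda)-f_j(\mu))^2\le8(\sqrt\lambda-\sqrt\mu)^2 .
\end{equation}
If moreover $\lambda>2s_J$, then
\begin{equation}\label{slice-lower}
(\lambda-\mu)^2\le5\sum_{j\le J}(f_j(\lambda)-f_j(\mu))^2 .
\end{equation}
\end{lemma}
See Appendix \ref{app-slices} for the verification.

\subsection{The storage protocol}
Let $\Gamma>0$ satisfy $\Gamma\ge\Gamma(\set S)$, and set $w^2=22\sqrt\Gamma$.
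\begin{itemize}
\item \emph{Preprocessing.} Choose $J$ so that every nonzero eigenvalue of every $\xi_x$ exceeds $2s_J$. List the slices $f_j(\xi_x)$, for $j\le J$ and $x\le M$, in order of increasing $j$, breaking ties arbitrarily. Assign the step $ws_j$ to $f_j(\xi_x)$.
\item \emph{Encoder.} Apply the measurement $\{G_k\}$ of Lemma \ref{lem-joint} to this list, and record the outcome $k$. Outcomes with $G_k=0$ are discarded.
\item \emph{Decoder.} Prepare the state $G_k/\Tr G_k$.
\end{itemize}

\subsection{Error analysis}
Let $u_{x,j}$ be the estimate of $f_j(\xi_x)$. We first bound the total error of the slices of a fixed $\xi_x$. Writing $\lambda_a$ for its eigenvalues, the first terms in Lemma \ref{lem-joint} sum to
\[
2w^2\sum_a\ \sum_{j\le J:\,s_j<\lambda_a}s_j^2\le\frac83w^2\sum_a\lambda_a^2=\frac83w^2 .
\]
For the second terms, evaluate commutators in an eigenbasis of $\xi_x$. Eq. (\ref{slice-upper}) gives, for every matrix $Y$,
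\begin{equation}\label{slice-comm}
\sum_js_j^{-1}\|[f_j(\xi_x),Y]\|_2^2\le8\,\|[\rho_x^{1/4},Y]\|_2^2 .
\end{equation}
A slice $f_i(\xi_y)$ precedes $f_j(\xi_x)$ only if $s_i\ge s_j$, and in that case $s_i^{-2}\le(s_is_j)^{-1}$. This is where the order of the measurements matters. Applying (\ref{slice-comm}) once to each state and then using (\ref{gap-lower}), we find
\[
\sum_{i,j}\frac{\|[f_j(\xi_x),f_i(\xi_y)]\|_2^2}{s_is_j}\le8\sum_i\frac{\|[\rho_x^{1/4},f_i(\xi_y)]\|_2^2}{s_i}\le64\,\|[\rho_x^{1/4},\rho_y^{1/4}]\|_2^2\le128\,\Delta(\rho_x,\rho_y).
\]
Summation over $y$ yields
\begin{equation}\label{slice-total}
\sum_{j\le J}E(f_j(\xi_x),u_{x,j})\le\frac83w^2+\frac{128\pi^2\,\Gamma}{w^2}\le120\sqrt\Gamma .
\end{equation}

Next, we combine the slices. Write $\vec f=(f_j)_{j\le J}$ and $\vec u_x=(u_{x,j})_{j\le J}$. Let $c_x(k)$ be an eigenvalue $c$ of $\xi_x$ that minimizes $|\vec f(c)-\vec u_x(k)|$. By (\ref{slice-lower}), the choice of $J$, and the triangle inequality, every eigenvalue $\lambda$ of $\xi_x$ satisfies
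\[
(\lambda-c_x(k))^2\le5\,|\vec f(\lambda)-\vec f(c_x(k))|^2\le20\,|\vec f(\lambda)-\vec u_x(k)|^2 .
\]
An eigenbasis of $\xi_x$ diagonalizes all of its slices, so (\ref{meas-error}) and (\ref{slice-total}) give
\begin{equation}\label{key}
E(\xi_x,c_x)\le2400\sqrt\Gamma\qquad\text{for every }x .
\end{equation}

It remains to convert this into a bound on the storage error. Let $A$ and $B$ be the block columns with blocks
\[
A_k=G_k^{1/2}\xi_x,\qquad B_k=\frac{\|A_k\|_2}{\|G_k^{1/2}\|_2}\,G_k^{1/2}.
\]
Then $A^\dag A=\rho_x$ and $B^\dag B=\Lambda(\rho_x)$. Both $B_k$ and $C_k:=c_x(k)G_k^{1/2}$ are nonnegative multiples of $G_k^{1/2}$, whence
\[
\|B_k-C_k\|_2=\big|\|A_k\|_2-\|C_k\|_2\big|\le\|A_k-C_k\|_2 .
\]
It follows that $\|A-B\|_2^2\le4\sum_k\|A_k-C_k\|_2^2=4E(\xi_x,c_x)$. By (\ref{purification}) and (\ref{key}),
\begin{equation}\label{bures-bound}
\frac12\|\Lambda(\rho_x)-\rho_x\|_1\le\dB(\Lambda(\rho_x),\rho_x)\le98\,\Gamma^{1/4}.
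\end{equation}
This proves (\ref{main-bound}).

\section{Approximation by commuting states}\label{sec-commuting}
The POVM constructed above is overcomplete. We now replace it by an orthonormal basis of the same space. A POVM that is already nearly projective can be rounded at a constant cost \cite{delasalle}; the following lemma applies to every POVM and loses a logarithm. The basis is produced by the sampling algorithm for determinantal point processes \cite{hough}. We write $\diag X$ for the diagonal part of $X$ in that basis.

\begin{lemma}\label{lem-basis}
For every finite POVM on $\mathbb C^d$, there is a random orthonormal basis with the following property. If $X$ is Hermitian and $E(X,u)\le E$ for some function $u$ and some $E>0$, then
\[
\Ex\,\|X-\diag X\|_2^2\le36\,E\ln\big(e+\|X\|_2^2/E\big).
\]
\end{lemma}
\begin{proof}
By refining the POVM, we may assume $G_k=|\phi_k\rangle\langle\phi_k|$, with unnormalized vectors $\phi_k$. Start from $Q_d=I$. Given a projection $Q_r$ of rank $r$, draw $k$ with probability $\|Q_r\phi_k\|^2/r$, and set
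\[
\psi_r=Q_r\phi_k/\|Q_r\phi_k\|,\qquad Q_{r-1}=Q_r-|\psi_r\rangle\langle\psi_r| .
\]
The vectors $\psi_d,\dots,\psi_1$ form an orthonormal basis. The conditional mean of $|\psi_r\rangle\langle\psi_r|$ is $Q_r/r$, and therefore $\Ex\,Q_r=(r/d)I$.

Define $B_r=\|Q_r^\perp XQ_r\|_2^2$ and $b_r=\Ex B_r$. The conditional mean of $\|Q_r^\perp X\psi_r\|^2$ is $B_r/r$, and $Q_r^\perp$ projects on the vectors chosen before $\psi_r$. Hence
\begin{equation}\label{offdiag}
\Ex\,\|X-\diag X\|_2^2=2\sum_{r=1}^d\frac{b_r}r .
\end{equation}
We claim that $b_r\le18E$ for all $r$. Since $Q_{r-1}\psi_r=0$,
\[
B_{r-1}=B_r-\|Q_r^\perp X\psi_r\|^2+\|Q_{r-1}X\psi_r\|^2\le B_r-\|Q_r^\perp X\psi_r\|^2+\|Q_r(X-u(k))\psi_r\|^2 .
\]
The last term has conditional mean $V_r/r$, where $V_r=\sum_k\|Q_r(X-u(k))Q_r\phi_k\|^2$. Split
\[
Q_r(X-u(k))Q_r\phi_k=Q_r(X-u(k))\phi_k-Q_rXQ_r^\perp\phi_k .
\]
Summed over $k$, the squared norms of the first terms have mean $(r/d)E(X,u)$, while those of the second terms equal $B_r$. The triangle inequality gives $\Ex V_r\le(\sqrt{rE/d}+\sqrt{b_r})^2$. Thus
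\[
b_{r-1}\le b_r+\frac{\Ex V_r-b_r}r\le b_r+\frac Ed+2\sqrt{\frac{Eb_r}{rd}} .
\]
Let $b=\max_rb_r$. As $b_d=0$ and $\sum_{r\le d}r^{-1/2}\le2\sqrt d$, summation gives $b\le E+4\sqrt{Eb}$. Hence $b\le(2+\sqrt5)^2E\le18E$, as claimed.

We also have $b_r\le\Ex\|XQ_r\|_2^2=(r/d)\|X\|_2^2$. Inserting both bounds into (\ref{offdiag}), we obtain
\[
\Ex\,\|X-\diag X\|_2^2\le2\int_0^1\min\Big\{\frac{18E}t,\|X\|_2^2\Big\}dt\le36\,E\ln\big(e+\|X\|_2^2/E\big).\qedhere
\]
\end{proof}

To prove (\ref{commuting-bound}), apply the lemma to the POVM of Section \ref{sec-many}. The matrices $D_x=\diag\xi_x$ are positive semidefinite and nonzero, and the states $\sigma_x=D_x^2/\|D_x\|_2^2$ commute. Moreover,
\[
\dH(\rho_x,\sigma_x)^2=2-2\|D_x\|_2\le2-2\|D_x\|_2^2=2\|\xi_x-D_x\|_2^2 .
\]
By (\ref{key}) and Lemma \ref{lem-basis}, the mean of this quantity is at most $C\sqrt\Gamma\ln(e+1/\Gamma)$ for every $x$. Some realization of the basis therefore satisfies (\ref{commuting-bound}).

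For Corollary \ref{cor-matrices}, apply Lemma \ref{lem-joint} directly to the $H_i$, with the common step $h=\sqrt{\pi\delta/2}$. This gives
\[
\frac1{Md}\sum_iE(H_i,u_i)\le2h^2+\frac{\pi^2\delta^2}{2h^2}=2\pi\delta .
\]
Take $K_i=\diag H_i$. The function $t\ln(e+1/t)$ is increasing and concave, so Lemma \ref{lem-basis} bounds the mean of $\frac1{Md}\sum_i\|H_i-K_i\|_2^2$ by $72\pi\delta\ln(e+1/\delta)$, and $72\pi<230$.

\section{Total memory cost for parametric families}\label{sec-memory}
Here we prove Theorem \ref{thm-memory}. The necessity of $\gamma_n\to0$ follows from (\ref{necessary}). We will use the Barnum--Knill bound \cite{barnum-knill}: the pretty good measurement for an ensemble $\{p_x,\rho_x\}$ errs with probability at most
\begin{equation}\label{BK}
\sum_{x\ne y}\sqrt{p_xp_y}\,F(\rho_x,\rho_y).
\end{equation}

\subsection{Achievability}
Assume $\gamma_n\to0$ and fix $\eta>0$. Let $\set X$ be a maximal $\eta$-separated subset of $R_n\Theta$, so that $|\set X|=O(R_n^f)$, and write $\rho_x=\rho_{n,x/R_n}$. By (\ref{regular}), every state of $\set S_n$ is within trace distance $\eta$ of some $\rho_x$. The error of a protocol on $\set S_n$ thus exceeds its error on the net by at most $2\eta$.

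Since $\set X$ is $\eta$-separated, the number of its points in a ball of radius $T$ is bounded independently of $n$. The assumption on $\varphi$ implies
\begin{equation}\label{tail}
\lim_{T\to\infty}\ \sup_n\max_{x\in\set X}\sum_{y\in\set X:\,|y-x|>T}\varphi(|y-x|)=0 .
\end{equation}
As $\Delta(\rho_x,\rho_y)\le\min\{\gamma_n,2\varphi(|x-y|)\}$, the net has $\Gamma\to0$. Theorem \ref{thm-main} provides protocols $(G_k,\omega_k)$ whose error $\epsilon_n$ on the net tends to zero. Since $\eta$ is arbitrary, $\epsilon(\set S_n)\to0$.

To shorten the record, we keep a rough estimate together with a few rounded likelihood ratios, in the manner of classical approximate sufficient statistics \cite{hayashi-tan}. Let $\set N(x)=\{z\in\set X:\|z-x\|_\infty\le L\}$.

\begin{lemma}\label{lem-local}
For some $L$ independent of $n$, there is a POVM $\{M_z\}_{z\in\set X}$ with $\sum_{z\notin\set N(x)}\Tr M_z\rho_x\le\eta$ for all $x\in\set X$.
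\end{lemma}
The proof is in Appendix \ref{app-local}. Let $K$ be a bound on $|\set N(x)|$ independent of $n$ and $x$, and define
\[
p_x(k,z)=\Tr(G_k\rho_x)\Tr(M_z\omega_k),\qquad P(k,z)=\sum_{x\in\set N(z)}p_x(k,z).
\]
\begin{itemize}
\item \emph{Encoder.} Measure $\{G_k\}$ and draw $z$ with probability $\Tr M_z\omega_k$. Record $z$ and the ratios $p_x(k,z)/P(k,z)$ for $x\in\set N(z)$, rounded down to multiples of $\eta/K^2$, with $0/0:=0$.
\item \emph{Decoder.} Among the outcomes consistent with the record, draw $k'$ with probability proportional to $P(k',z)$, and prepare $\omega_{k'}$. If these weights all vanish, choose $k'$ arbitrarily.
\end{itemize}
The record takes at most $|\set X|(1+K^2/\eta)^K$ values, which amounts to $f\log R_n+O(1)$ bits.

Let $\tilde p_x$ be the distribution of $(k',z)$ on input $\rho_x$. For $z\in\set N(x)$, it is obtained from $p_x$ by replacing the ratio $p_x/P$ with its $P$-average over outcomes having the same record. So $|\tilde p_x-p_x|\le(\eta/K^2)P$ for such $z$, and these differences sum to at most $\eta$. Under both distributions, $z\notin\set N(x)$ has probability at most $\eta+\epsilon_n$. The total variation distance between them is therefore at most $3\eta/2+\epsilon_n$, and the error on $\set S_n$ is at most $4\eta+2\epsilon_n$. This is below any prescribed error if $\eta$ is small and $n$ is large.

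\subsection{Lower bound on the memory}
Consider any protocol with error $\epsilon<1$ and a memory of dimension $D$. Choose a cubic lattice in $\Theta$ with spacing $T/R_n$. If the constant $T$ is large enough, (\ref{regular}) and (\ref{BK}) show that a uniformly random lattice point can be identified from its state with error at most $(1-\epsilon)/2$. After encoding and decoding, the success probability is still at least $(1-\epsilon)/2$. But a $D$-dimensional system identifies one of $N$ equiprobable messages with probability at most $D/N$. Since $N=\Omega(R_n^f)$, we get $\log D\ge f\log R_n-O(1)$. This completes the proof of Theorem \ref{thm-memory}.

\subsection{Example: weakly polarized spins}
Let $\rho_{n,\theta}$ consist of $n$ copies of the qubit state with Bloch vector $r_n\theta$, where $|\theta|\le1$, $r_n\le1/5$, $r_n\to0$, and $nr_n^2\to\infty$. Conditions (\ref{regular}) hold with $R_n=\sqrt n\,r_n$ and $\varphi(t)=e^{-t^2/8}$.

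For a single copy, $\|\rho^{1/2}-I/\sqrt2\|_\infty\le r_n/\sqrt2$. Eq. (\ref{gap-upper}) with $s=1/4$ then gives $\Delta\le2r_n^2\dH^2$, and hence $\Delta\le8r_n^2(1-F)$. The gap of $n$ copies is at most $nF^{n-1}\Delta\le8r_n^2$. Thus $\frac32\log(nr_n^2)+O(1)$ classical bits suffice at any fixed error, although the states do not commute. The impossibility result of \cite{YBCH}, which concerns a fixed single-copy family, does not extend to this regime.

\section{Optimality of the error bounds}\label{sec-opt}

\subsection{Three or more states}
Let $m=\lfloor(M-1)/2\rfloor$, so that $2m\ge M/2$. Take $m$ qubits labeled by $\mathbb Z_m$ and a register with basis $\{|t\rangle\}_{t\in\mathbb Z_m}$, of total dimension $d=m2^m$. Let $X_i$ and $Z_i$ be the Pauli matrices of qubit $i$, and put $W_j=\sum_tZ_{j+t}\otimes|t\rangle\langle t|$. For $a=\min\{1,(2m\gamma)^{1/4}\}$, consider the states
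\[
I/d,\qquad(I+aX_i)/d,\qquad(I+aW_j)/d\qquad(i,j\in\mathbb Z_m),
\]
repeating the first one if $M$ is even.

The only noncommuting pairs come from an $X_i$ and a $W_j$, and these commute in every block except $t=i-j$. Their gap is thus $1/m$ times that of the qubit states $(I+aX)/2$ and $(I+aZ)/2$. For those states, $F^2=1-a^2/2$ and $A:=\Tr\rho^{1/2}\sigma^{1/2}=(1+\sqrt{1-a^2})/2$. Since $F+A\ge1$,
\[
F-A\le F^2-A^2=\tfrac14\big(1-\sqrt{1-a^2}\big)^2\le a^4/4 .
\]
Hence $\gamma(\set S)\le a^4/(2m)\le\gamma$.

Let $O$ range over the $2m$ observables $X_i,W_j$. Conditioning on $t$ and using convexity, every state $\omega$ satisfies
\begin{equation}\label{bloch}
\sum_O(\Tr\omega O)^2\le\Ex_t\sum_i\big(\langle X_i\rangle_t^2+\langle Z_i\rangle_t^2\big)\le m .
\end{equation}
Apply (\ref{bloch}) to $G_k/\Tr G_k$ and to $\omega_k$. The Cauchy--Schwarz inequality shows that every classical protocol obeys
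\[
\sum_O\Tr[O\Lambda(O)]=\sum_k\sum_O\Tr(G_kO)\Tr(\omega_kO)\le m\sum_k\Tr G_k=md .
\]
On the other hand, error $\epsilon$ implies $(a/d)\|\Lambda(O)-O\|_1\le4\epsilon$, and so $\Tr[O\Lambda(O)]\ge d(1-4\epsilon/a)$. Comparing the two bounds gives $\epsilon\ge a/8\ge\frac1{10}\min\{1,(M\gamma)^{1/4}\}$.

\subsection{Two states}
Let $\rho_\pm$ be the pure states $\cos\frac\vartheta2|0\rangle\pm\sin\frac\vartheta2|1\rangle$, where $\vartheta=\arcsin\sqrt\gamma$. Their gap is $2\cos\vartheta(1-\cos\vartheta)\le\gamma$, and $\rho_+-\rho_-=\sqrt\gamma\,X$. Suppose that a classical protocol has error at most $\sqrt\gamma/4$. Then $\Tr[X\Lambda(X)]\ge1$. However, positivity and the Cauchy--Schwarz inequality give
\[
\Tr[X\Lambda(X)]\le4\sum_k\sqrt{\langle1|G_k|1\rangle\langle0|G_k|0\rangle\langle1|\omega_k|1\rangle}\le4\,\langle1|\Lambda(|0\rangle\langle0|)|1\rangle^{1/2}.
\]
Since $|0\rangle\langle0|$ is within $O(\sqrt\gamma)$ of $\rho_+$, the right hand side is $O(\gamma^{1/4})$. This is a contradiction for small $\gamma$, and the proof of Theorem \ref{thm-main} is complete.

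\subsection{Necessity of the logarithm}
Let $U$ and $V$ be the clock and shift matrices on $\mathbb C^d$, with $UV=e^{2\pi i/d}VU$. Voiculescu showed that they are far from commuting unitaries in the operator norm \cite{voiculescu}, and Exel and Loring explained this by a winding number \cite{exel}. We apply a winding number argument to the powers $U^m,V^m$, and show that every dyadic value of $m$ makes a separate contribution to the Hilbert--Schmidt distance.

\begin{lemma}\label{lem-log}
All commuting unitaries $U_0,V_0$ on $\mathbb C^d$ satisfy
\[
\|U-U_0\|_2^2+\|V-V_0\|_2^2\ge\frac{3\lfloor\log_4d\rfloor}{16\pi^4}.
\]
\end{lemma}
\begin{proof}
Fix $m\ge1$ with $m^2\le d/4$, and put
\[
A=U^m,\quad B=V^m,\quad A_0=U_0^m,\quad B_0=V_0^m,\qquad\eta=\|A-A_0\|_4+\|B-B_0\|_4 .
\]
Write $A=e^{iH}A_0$ and $B=e^{iK}B_0$, where $H$ and $K$ are Hermitian with spectra in $[-\pi,\pi]$. Then $\|H\|_4+\|K\|_4\le\pi\eta/2$. For $t\in[0,1]$, let $A_t=e^{itH}A_0$, $B_t=e^{itK}B_0$, and $C_t=A_tB_tA_t^\dag B_t^\dag$. We have
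\[
C_0=I,\qquad C_1=e^{i\alpha}I\ \text{ with }\alpha=2\pi m^2/d,\qquad\|\dot C_t\|_4\le\pi\eta,\qquad\|C_t-I\|_4\le\pi\eta .
\]
Also $\det C_t=1$, so $\Tr C_t^\dag\dot C_t=0$. For a unitary $C$, one has $|I-C|^4=6-4(C+C^{-1})+C^2+C^{-2}$. Therefore
\[
\int_0^1\Tr\big[|I-C_t|^4C_t^\dag\dot C_t\big]dt=\Tr\Big[-4(C_t-C_t^{-1})+\tfrac12(C_t^2-C_t^{-2})\Big]_{t=0}^{t=1}=i\,d\,(\sin2\alpha-8\sin\alpha).
\]
The modulus of the right hand side is at least $6d\sin\alpha\ge24m^2$. By H\"older's inequality and $\|I-C_t\|_\infty\le2$, the integrand has modulus at most $2\|I-C_t\|_4^3\|\dot C_t\|_4\le2\pi^4\eta^4$. Using $(a+b)^4\le8(a^4+b^4)$, we conclude that
\begin{equation}\label{schatten4}
\|A-A_0\|_4^4+\|B-B_0\|_4^4\ge\frac{3m^2}{2\pi^4}.
\end{equation}

Next we compare the scales $m$ and $2m$. Let $D=A-A_0$, and let $Y$ be the sum of $I-AA_0^\dag$ and $I-A^\dag A_0$. Both summands have Hilbert--Schmidt norm $\|D\|_2$, and their difference is $A^\dag(A_0^2-A^2)A_0^\dag$. The Hermitian part of $Y$ is $(DD^\dag+D^\dag D)/2$. The parallelogram identity thus gives
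\[
4\|A-A_0\|_2^2-\|A^2-A_0^2\|_2^2=\|Y\|_2^2\ge\tfrac14\|DD^\dag+D^\dag D\|_2^2\ge\tfrac12\|D\|_4^4 ,
\]
and the same holds for $B$. Set $e_m=m^{-2}(\|U^m-U_0^m\|_2^2+\|V^m-V_0^m\|_2^2)$. Together with (\ref{schatten4}), these inequalities give
\[
e_m-e_{2m}\ge\frac3{16\pi^4}.
\]
Summing over the $\lfloor\log_4d\rfloor$ powers of two with $m^2\le d/4$ proves the lemma.
\end{proof}

Let $d\ge4$, and write $U=H_1+iH_2$ and $V=H_3+iH_4$ with $H_x$ Hermitian. Then $\|H_x\|_\infty\le1$ and $\|[H_x,H_y]\|_\infty\le2\pi/d$. Suppose that $K_1,\dots,K_4$ are commuting Hermitian matrices. In a common eigenbasis, let $U_0$ and $V_0$ be the diagonal phases of $K_1+iK_2$ and $K_3+iK_4$. The phase of a matrix is a nearest unitary to it, so $\|U-U_0\|_2\le2\|U-K_1-iK_2\|_2$, and similarly for $V$. Lemma \ref{lem-log} yields
\begin{equation}\label{four}
\sum_{x=1}^4\|H_x-K_x\|_2^2\ge\frac{3\lfloor\log_4d\rfloor}{64\pi^4}.
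\end{equation}
These matrices satisfy the hypothesis of Corollary \ref{cor-matrices} with $\delta=9/d$, so its bound has the optimal order.

Finally, define the states $\rho_x=(3I+H_x)^2/N$, where $N=19d/2$. The Hermitian part of $\rho_x^{1/2}\rho_y^{1/2}$ is at least $2I/N$. Eq. (\ref{gap-upper}) gives $\Delta(\rho_x,\rho_y)\le\pi^2/(19d^2)$. Each state fails to commute with at most two others, so $\Gamma(\set S)\le2/d^2$. For commuting states $\sigma_x$, apply (\ref{four}) to $K_x=\sqrt N\sigma_x^{1/2}-3I$. The result is $\sum_x\dH(\rho_x,\sigma_x)^2=\Omega((\ln d)/d)$, which completes the proof of Theorem \ref{thm-commuting}. By contrast, (\ref{bures-bound}) stores the same family with squared Bures error $O(1/d)$.

\section{Conclusion}\label{sec-conclusion}
We showed that the gap between the Hellinger and Bures distances controls classical storage from both sides, independently of the dimension. Small pairwise gaps are necessary, and for finite families a small total gap per state is sufficient. The factor $M$ between the two conditions cannot be avoided in general, but it disappears from the criterion for the regular parametric families of Theorem \ref{thm-memory}. Requiring an exactly commuting approximation costs an additional logarithm in the worst case, for a topological reason.

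Some questions remain. Our lower bound with a logarithm uses four matrices, and we have not determined whether the logarithm is needed for two or three. Our protocol is defined through spectral decompositions, and we make no claim that it can be implemented efficiently. It would also be useful to have an analogue of Theorem \ref{thm-main} for memories containing a fixed number of qubits, which would presumably involve invariants of more than two states at a time.

\appendices

\section{Proof of Lemma \ref{lem-gap}}\label{app-gap}
Write $F=F(\rho,\sigma)$, and let
\[
A=\|\rho^{1/4}\sigma^{1/4}\|_2^2=\Tr\rho^{1/2}\sigma^{1/2},\qquad Q=\|\rho^{1/8}\sigma^{1/8}\|_4^4=\Tr(\rho^{1/4}\sigma^{1/4})^2 .
\]
Then $\|[\rho^{1/4},\sigma^{1/4}]\|_2^2=2(A-Q)$. We use the three-lines theorem for Schatten norms, as in the proof of the Araki--Lieb--Thirring inequality in \cite{sutter}. It states that a bounded analytic matrix function $T$ on the closed strip $a\le\operatorname{Re}z\le b$ satisfies
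\[
\|T((1-t)a+tb)\|_p\le\sup_y\|T(a+iy)\|_{p_0}^{1-t}\,\sup_y\|T(b+iy)\|_{p_1}^t,\qquad\frac1p=\frac{1-t}{p_0}+\frac t{p_1}.
\]
Take $T(z)=\rho^z\sigma^z$, with $0^z=0$. Its singular values depend only on $\operatorname{Re}z$. The choice $a=1/8$, $b=1/2$, $p_0=4$, $p_1=1$, $t=1/3$ gives $p=2$ and
\[
A\le Q^{1/3}F^{2/3}\le(Q+2F)/3 .
\]
Hence $A-Q\le2(F-A)=\Delta(\rho,\sigma)$, which is (\ref{gap-lower}).

For (\ref{gap-upper}), write $Z=\rho^{1/2}\sigma^{1/2}=S+iK$ with $S\ge sI$ and $K=[\rho^{1/2},\sigma^{1/2}]/(2i)$. Then $\Tr S=A$ and $Z^\dag S^{-1}Z=S+KS^{-1}K$. Consequently
\[
F\le\|S^{1/2}\|_2\|S^{-1/2}Z\|_2\le\tfrac12\big(\Tr S+\Tr Z^\dag S^{-1}Z\big)\le A+\|K\|_2^2/(2s),
\]
which is the desired bound.

\section{Proof of Lemma \ref{lem-slices}}\label{app-slices}
The difference $f_j(\lambda)-f_j(\mu)$ is the length $\ell_j$ of $I_j=[\mu,\lambda]\cap[s_j,2s_j]$. Since $\ell_j/\sqrt{s_j}\le\sqrt2\int_{I_j}t^{-1/2}dt$, we have
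\[
\sum_j\frac{\ell_j^2}{s_j}\le\Big(\sum_j\frac{\ell_j}{\sqrt{s_j}}\Big)^2\le2\Big(\int_\mu^\lambda t^{-1/2}dt\Big)^2=8(\sqrt\lambda-\sqrt\mu)^2 .
\]
For the second claim, choose $j$ with $s_j<\lambda\le2s_j$. Then $j+1\le J$. With $r=\max\{s_j-\mu,0\}$, we have $\lambda-\mu=\ell_j+r$ and $\ell_{j+1}=\min\{r,s_j/2\}\ge r/2$. Hence $(\lambda-\mu)^2\le(\ell_j+2\ell_{j+1})^2\le5(\ell_j^2+\ell_{j+1}^2)$.

\section{Proof of Lemma \ref{lem-local}}\label{app-local}
The set $\set X$ is finite, so we may work in finite dimension at an arbitrarily small cost, as in Section \ref{sec-two}. By the minimax theorem, it is enough to achieve average failure probability $\eta/2$ for every prior $(p_x)$. We use the pretty good measurement of that prior.

Split $\set X$ into two parts. Merging the outcomes within each part gives the pretty good measurement for the two merged hypotheses. For positive operators, $F(\sum_xa_x,\sum_yb_y)$ is the trace norm of the block matrix $(a_x^{1/2}b_y^{1/2})$, and is therefore at most $\sum_{x,y}F(a_x,b_y)$. By (\ref{BK}), the true label and the outcome lie in different parts with probability at most
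\[
\sum_{(x,y)\text{ in different parts}}\sqrt{p_xp_y}\,F(\rho_x,\rho_y).
\]
Now choose the splitting at random. Take a uniformly shifted grid of cubes of side $L$, and assign each cube to one of the parts by a fair coin. Points at $\ell_\infty$-distance greater than $L$ are separated with probability $1/2$. Any two points $x,y$ are separated with probability at most $\frac12\min\{1,\|x-y\|_1/L\}$. Averaging, and using $\sqrt{p_xp_y}\le(p_x+p_y)/2$, we obtain
\[
\Pr[z\notin\set N(x)]\le\max_x\sum_{y\in\set X}\varphi(|x-y|)\min\{1,\|x-y\|_1/L\}.
\]
By (\ref{tail}), the right hand side tends to zero as $L\to\infty$, uniformly in $n$.

\end{document}
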